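# Prediction by linear regression and Schur sampling in polylogarithmic quantum depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard quantum algorithm for prediction from amplitude-encoded data consumes copies of the data state one after another, so its run time is polynomial in the condition number and the inverse accuracy. We show that the copies can be processed in parallel, using gates between arbitrary pairs of qubits and polynomially many ancillas. Our main result is that the Young tableau of $n$ registers of dimension $N$ can be measured coherently, to error $\delta$, in depth $O(\log^2(n/\delta)+\log\log N)$. This includes weak Schur sampling, and the same circuit gives strong Fourier sampling over the symmetric group. It follows that $e^{-i\rho t}$ can be applied to error $\epsilon$ in depth $O(\log^2(t/\epsilon)+\log\log N)$ with the optimal number $O(t^2/\epsilon)$ of copies of $\rho$. For normalised data, supplied as quantum states with a phase reference, a least squares or ridge prediction takes depth $O(\log^2(1/s\epsilon)+\log\log N)$, where $s$ is a lower bound on the regularised nonzero squared singular values. The method reads a Young diagram off the signatures of Hermitian matrices.

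## I. Introduction

Supervised learning uses labelled examples to predict the label of an unseen input, and linear regression is its simplest instance. Computationally it is a matrix inversion. On a classical machine this task parallelises very well: with polynomially many processors, an explicitly given matrix can be inverted in polylogarithmic time [1].

Quantum algorithms for regression go back to the linear systems algorithm of Harrow, Hassidim and Lloyd [2] and its use for data fitting by Wiebe, Braun and Lloyd [3]. Schuld, Sinayskiy and Petruccione (SSP) [4] turned to the prediction itself, and took as input copies of a state whose amplitudes are the data. They quote a run time of roughly $O(\log N\,\kappa^2\epsilon^{-3})$ for low-rank data with $N$ features, condition number $\kappa$ and accuracy $\epsilon$, and they name the dependence on $\epsilon$ as a weak point. Their main subroutine is the density matrix exponentiation of Lloyd, Mohseni and Rebentrost [5], which applies $e^{-i\rho t}$ through a chain of partial swaps with copies of $\rho$. Kimmel *et al.* [6] proved that $\Omega(t^2/\epsilon)$ copies are necessary. This leaves open whether the process must also take a long time.

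For matrices given by oracles it must. Sparse Hamiltonian evolution needs depth $\Omega(t)$ [7], and efficient linear system solvers need query depth $\Omega(\kappa)$ [8]. For copies of a state there are partial results. Traces of products can be estimated in constant depth [9], and parallel signal processing divides the depth by about $k$ at a cost $2^{O(k)}$ in samples [10].

The natural way to treat all copies at once is to measure their permutation symmetry. Circuits of polynomial size for this follow from the Fourier transform of Beals [11] and from the Schur transform [12, 13], and further methods have appeared recently [14]. For unrestricted local dimension, all efficient constructions known to us have depth polynomial in the number of copies. By contrast, the cyclic Fourier transform has long been known to have shallow circuits [15].

Here we measure the permutation symmetry in depth $O(\log^2)$, and thereby parallelise both density matrix exponentiation and prediction. We couple the copies to auxiliary systems whose position is a Hermitian matrix. After an ordinary Fourier transform of the matrix entries, the number of positive eigenvalues is deterministic and reveals one point on the boundary of the Young diagram. Counting positive eigenvalues is classical linear algebra, which is fast in parallel.

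The underlying decomposition of functions on the unitary group is due to Kashiwara and Vergne [16], and we include a short proof. We also use generalised phase estimation [12], the preparation and resampling of Gaussian states of Kitaev and Webb [17], and the shallow synthesis of unitaries of Nehoran, Slote and Yuen [18]. The last of these has size exponential in the number of qubits, so we apply it only to registers of logarithmic length.

## II. Prediction and permutation symmetry

Let $\mathbf X=\sum_{r=1}^R\sigma_r\mathbf u_r\mathbf v_r^T$ be the singular value decomposition of a real $M\times N$ data matrix of rank $R$. Let $\mathbf y$ be the vector of targets and $\tilde{\mathbf x}$ a new input. As in [4], all three are normalised so that their squared entries sum to one. With a regularisation parameter $0\le\alpha\le1$, the prediction is

$$\tilde y=\sum_{r=1}^R\frac{\sigma_r}{\sigma_r^2+\alpha}\,(\tilde{\mathbf x}^T\mathbf v_r)(\mathbf u_r^T\mathbf y).\tag{1}$$

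Least squares is the case $\alpha=0$. The data state is $|\psi_{\mathbf X}\rangle=\sum_r\sigma_r|\mathbf v_r\rangle|\mathbf u_r\rangle$, and its first register, the feature register, is in the state $\rho=\mathbf X^T\mathbf X$.

The sign of (1) is observable only with a phase reference. SSP obtain one by conditioning the preparation on a qubit. Accordingly, we assume that we also have copies of the *probe*

$$|\Phi\rangle=\tfrac1{\sqrt2}\big(|0\rangle|\psi_{\mathbf X}\rangle+|1\rangle|\tilde{\mathbf x}\rangle|\mathbf y\rangle\big).$$

Our circuits consist of one- and two-qubit gates on arbitrary qubits and may use ancillas in the state $|0\rangle$. They can be written down in time polynomial in their size. The depth includes all classical processing of measurement results. It does not include the preparation of the input states.

Let $\varrho$ be a unitary representation of the symmetric group $S_n$. For a partition $\lambda$ of $k\le n$, let $\Pi^{(k)}_\lambda$ be the projector onto the $\lambda$-isotypic subspace of the subgroup $S_k$. These projectors commute. Their products

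$$\Pi_T=\Pi^{(1)}_{\lambda^1}\cdots\Pi^{(n)}_{\lambda^n}$$

form a projective measurement, indexed by the standard Young tableaux $T=(\lambda^1\subset\dots\subset\lambda^n)$. On the range of $\Pi_T$, the Jucys–Murphy element $J_k=\sum_{i<k}(i\;k)$ acts as a scalar, namely the column index minus the row index of the box $\lambda^k\setminus\lambda^{k-1}$ [19].

**Theorem 1.** *Let $n\ge2$ and $0<\delta<1/2$. The isometry*

$$|\psi\rangle\mapsto\sum_T\Pi_T|\psi\rangle|T\rangle$$

*can be implemented to error $\delta$ in operator norm, including the return of the ancillas to $|0\rangle$, with $\mathrm{poly}(n/\delta)$ gates in depth $O(\log^2(n/\delta))$, plus one call each to $\sum_\pi\varrho(\pi)\otimes|\pi\rangle\langle\pi|$ and its inverse. If $\varrho$ permutes $n$ registers of dimension $N$, these calls take $\mathrm{poly}(n)\log N$ gates and depth $O(\log n+\log\log N)$.*

Weak Schur sampling is the measurement of $\lambda^n$ alone, obtained by copying $\lambda^n$ and reversing the circuit. Applying the theorem to the left and then the right regular representation measures in the full Fourier basis of $S_n$, which is strong Fourier sampling.

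**Theorem 2.** *Let $t\ge1$ and $0<\epsilon<1/2$. Given $O(t^2/\epsilon)$ copies of any unknown $N$-dimensional state $\rho$, the unitary $e^{-i\rho t}$ can be applied to error $\epsilon$ in diamond norm with $\mathrm{poly}(t/\epsilon)\log N$ gates in depth $O(\log^2(t/\epsilon)+\log\log N)$.*

**Theorem 3.** *Let $0<\epsilon<1/2$, and let $0<s\le1$ be a known number with $\sigma_r^2+\alpha\ge s$ for all $r\le R$. From $O(s^{-9/2}\epsilon^{-3})$ copies of $|\psi_{\mathbf X}\rangle$ and $O(s^{-2}\epsilon^{-2})$ probes, the prediction (1) can be estimated to additive error $\epsilon$ with probability at least $2/3$. The circuit has $\mathrm{poly}(1/s\epsilon)\log N$ gates and depth $O(\log^2(1/s\epsilon)+\log\log N)$.*

For least squares one can take $s=1/(R\kappa^2)$. For ridge regression one can take $s=\alpha$, with no assumption on the rank or the condition number.

## III. The parallel algorithm

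We first transfer the permutation symmetry to small label registers and attach matrix-valued pointers (Step A). We then imprint the Young diagrams on the pointers (Step B) and read them as signatures (Step C). Step D turns this measurement into time evolution and prediction. In this section the pointers are continuous variables and the measurement is exact. Section IV implements it on qubits and bounds the depth.

### A. State preparation

Let $D$ be the least power of two with $D\ge n$. Attach $n$ label registers of dimension $D$ through the isometry

$$V|\psi\rangle=\frac1{\sqrt{n!}}\sum_{\pi\in S_n}\varrho(\pi)|\psi\rangle\otimes|\pi(1),\dots,\pi(n)\rangle .\tag{2}$$

Substituting $\pi\to\pi\tau^{-1}$ shows that $V\varrho(\tau)=(I\otimes\tau)V$, where on the right $\tau$ permutes the label registers. It therefore suffices to measure the tableau of the labels.

A *pointer* is a system with Hilbert space $L^2(\mathrm{Herm})$. Here $\mathrm{Herm}\cong\mathbb R^{D^2}$ is the space of Hermitian $D\times D$ matrices with inner product $\operatorname{tr}AB$. For $Q\in\mathrm{Herm}$ put

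$$U(Q)=(Q-i)(Q+i)^{-1},\qquad\gamma(Q)=c_D\det(Q+i)^{-D},$$

where $c_D>0$ normalises $\gamma$. The eigenvalues $q_a$ of $Q$ and $u_a$ of $U(Q)$ satisfy

$$u_a-u_b=\frac{2i\,(q_a-q_b)}{(q_a+i)(q_b+i)} .\tag{3}$$

By (3) and Weyl's integration formulas, $U(Q)$ is Haar distributed on the unitary group $\mathrm U(D)$ when $Q$ has density $|\gamma|^2$. Hence

$$(\mathcal Cf)(Q)=\gamma(Q)\,f(U(Q))$$

defines a unitary map from $L^2(\mathrm U(D))$ onto $L^2(\mathrm{Herm})$.

We prepare one pointer $Q_{k,b}$ in the state $\gamma$ for each $1\le k\le n$ and $1\le b\le2D$.

### B. Imprinting the Young diagrams

Write $U_{k,b}=U(Q_{k,b})$ and $W_k=U_{k,1}\cdots U_{k,2D}$. Conditioned on the pointers, apply

$$\mathcal W=\prod_{k,b}(\det U_{k,b})^{-b}\;\cdot\;W_1^{\otimes1}W_2^{\otimes2}\cdots W_n^{\otimes n},\tag{4}$$

where $W_k^{\otimes k}$ acts on the first $k$ labels. This is a single parallel layer: apart from the phase, label $i$ receives the one $D\times D$ matrix $W_iW_{i+1}\cdots W_n$.

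For integers $\mu_1\ge\dots\ge\mu_D$, let $\mathcal M_\mu$ be the span of the matrix coefficients of the irreducible representation of $\mathrm U(D)$ with highest weight $\mu$.

Suppose that the labels are in a state $\chi$ in the range of $\Pi_T$, and fix a pair $(k,b)$. All factors to the right of $U_{k,b}^{\otimes k}$ in (4) commute with $S_k$, so they keep $\chi$ in the range of $\Pi^{(k)}_{\lambda^k}$. By Schur–Weyl duality, $U\mapsto U^{\otimes k}$ acts on this range as a multiple of the irreducible representation $\lambda^k$. Consequently, as a function of $U_{k,b}$ with all other pointers fixed,

$$\text{every component of }\mathcal W\chi\text{ lies in }\mathcal M_\mu,\qquad\mu_j=\lambda^k_j-b\quad(1\le j\le D).\tag{5}$$

This holds for all the pointers simultaneously.

### C. Extracting the Young diagrams

Apply to each pointer the Euclidean Fourier transform

$$\hat F(P)=(2\pi)^{-D^2/2}\int e^{-i\operatorname{tr}PQ}F(Q)\,dQ .$$

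It acts separately on the $D^2$ real coordinates. For a highest weight $\mu$ define

$$l_j=\mu_j+D-j,\qquad\nu(\mu)=\#\{j:\ l_j\ge0\}.$$

**Proposition** (cf. [16]). *If $f\in\mathcal M_\mu$, then $\widehat{\mathcal Cf}$ vanishes almost everywhere outside the set of matrices with exactly $\nu(\mu)$ positive eigenvalues.*

*Proof.* Let $\mathcal K_r$ be the closed span of the spaces $\mathcal M_\mu$ with $\nu(\mu)=r$. By the Peter–Weyl theorem, $L^2(\mathrm U(D))$ is the orthogonal sum of $\mathcal K_0,\dots,\mathcal K_D$. We first show that each $\mathcal C\mathcal K_r$ is invariant under translations of $Q$.

Matrix coefficients extend holomorphically to invertible matrices. Write $\nabla_A$ for the derivative in the direction $A$. Since $(Q+i)^{-1}=(1-U)/2i$, the derivative with respect to $Q$ in a direction $H\in\mathrm{Herm}$ satisfies

$$\partial_HU=\tfrac1{2i}(1-U)H(1-U),\qquad\partial_H\gamma=-\tfrac D{2i}\operatorname{tr}[H(1-U)]\,\gamma .$$

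Thus $\partial_H\mathcal C=\frac1{2i}\mathcal C\,(L_-+L_0+L_+)$, with

$$L_-=\nabla_H,\qquad L_0=-\nabla_{UH+HU}-D\operatorname{tr}H,\qquad L_+=\nabla_{UHU}+D\operatorname{tr}(HU).$$

The operator $L_0$ preserves each $\mathcal M_\mu$, because this space is invariant under left and right multiplication.

To treat $L_\pm$, let $E_{ab}$ be the matrix units and $R_{ab}=\nabla_{UE_{ab}}$. The Casimir operator $\Omega=\sum_{a,b}R_{ab}R_{ba}$ acts on $\mathcal M_\mu$ as the scalar $\omega(\mu)=\sum_j\mu_j(\mu_j+D+1-2j)$. The functions $\phi_\pm=\operatorname{tr}(HU^{\pm1})$ satisfy

$$\Omega\phi_\pm=D\phi_\pm,\qquad R_{ba}\phi_+=(HU)_{ab},\qquad R_{ba}\phi_-=-(U^{-1}H)_{ab}.$$

Regarding $\phi_\pm$ as multiplication operators, the product rule gives $2L_\pm=D\phi_\pm\pm[\Omega,\phi_\pm]$.

By Pieri's rule, for $f\in\mathcal M_\mu$ the product $\phi_\pm f$ has components only in the spaces $\mathcal M_{\mu\pm e_j}$, where $e_j$ is the $j$th unit vector. We have

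$$\omega(\mu+e_j)-\omega(\mu)=2l_j+2-D,\qquad\omega(\mu-e_j)-\omega(\mu)=D-2l_j .$$

Therefore

$$L_+f=\sum_j(l_j+1)\,(\phi_+f)_{\mu+e_j},\qquad L_-f=\sum_jl_j\,(\phi_-f)_{\mu-e_j}.$$

The number $\nu$ can change only when some $l_j$ moves from $-1$ to $0$ or from $0$ to $-1$. In both cases the coefficient is zero. So the projector onto $\mathcal K_r$ commutes with $\mathcal C^{-1}\partial_H\mathcal C$ on finite sums of matrix coefficients.

These sums form a core for this generator. Indeed, it is a first-order operator with smooth coefficients on the compact manifold $\mathrm U(D)$, so the translation group preserves $C^\infty(\mathrm U(D))$, and the finite sums are dense in $C^\infty(\mathrm U(D))$ in the $C^1$ norm. Hence the projector onto $\mathcal C\mathcal K_r$ commutes with all translations. After the Fourier transform it is multiplication by the indicator function of a set $A_r$. The sets $A_0,\dots,A_D$ partition $\mathrm{Herm}$ up to null sets.

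To identify $A_r$, take $f=(\det U)^{r-D}$. Here $l_j=r-j$, so $f\in\mathcal K_r$. The function $F=\mathcal Cf$ is invariant under conjugation. With $\Delta$ denoting the Vandermonde determinant, (3) gives

$$\Delta(q)F(q)\propto\det\big[g_{r-j}(q_a)\big]_{a,j=1}^D,\qquad g_l(q)=\frac{(q-i)^l}{(q+i)^{l+1}} .$$

Harish-Chandra's formula [20] states that, for conjugation-invariant $F$, the function $\Delta(p)\hat F(p)$ of the eigenvalues of $P$ is a nonzero constant times the Fourier transform of $\Delta F$ on $\mathbb R^D$. It extends from Schwartz functions to $L^2$ by Weyl's integration formula. Hence

$$\Delta(p)\hat F(p)\propto\det\big[\hat g_{r-j}(p_a)\big]_{a,j=1}^D .$$

For $l\ge0$ the only pole of $g_l$ is $-i$, and for $l<0$ it is $+i$. By the residue theorem, $\hat g_l$ is supported on $p\ge0$ in the first case and on $p\le0$ in the second. On its half-line it is a polynomial times $e^{-|p|}$.

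The determinant therefore vanishes unless exactly $r$ of the $p_a$ are positive. On each orthant of that kind it is a polynomial times $e^{-\sum_a|p_a|}$. This polynomial is not identically zero, since these orthants are permutations of one another and $F\ne0$. So $A_r$ contains almost every matrix with $r$ positive eigenvalues. This holds for every $r$, and the $A_r$ are disjoint, which proves the claim. ∎

Let $\nu_{k,b}$ be the number of positive eigenvalues of the momentum $P_{k,b}$. By (5) and the Proposition, for an input in the range of $\Pi_T$ we have with certainty

$$\nu_{k,b}=\#\{j:\ \lambda_j^k+D-j\ge b\}.$$

The numbers $\lambda^k_j+D-j$ decrease with $j$ and lie between $0$ and $2D$. They are therefore recovered as

$$\lambda^k_j+D-j=\#\{b:\ \nu_{k,b}\ge j\}.\tag{6}$$

Let $\mathcal A$ be the isometry consisting of Steps A and B and the Fourier transforms. Evaluating (6) into a fresh register maps $\mathcal A|\psi\rangle$ to $\sum_T\mathcal A\Pi_T|\psi\rangle|T\rangle$. Undoing $\mathcal A$ leaves $\sum_T\Pi_T|\psi\rangle|T\rangle$, which is the map of Theorem 1.

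### D. Exponentiating and inverting the data

We now derive Theorems 2 and 3 from Theorem 1. Take $n$ copies of $\rho$ and one further register, and put $\hat\rho=J_{n+1}/n$. This is the average of the swaps that Ref. [5] applies in sequence. Its value is determined by the last box of the tableau.

For a function $f$ define an operator on the last register by

$$K_f=\operatorname{tr}_{1,\dots,n}\big[f(\hat\rho)\,(\rho^{\otimes n}\otimes I)\big].$$

If a unitary $w$ commutes with $\rho$, then it commutes with $K_f$, because $w^{\otimes(n+1)}$ commutes with $\hat\rho$. So every unit eigenvector $v$ of $\rho$, with eigenvalue $x$, is an eigenvector of $K_f$.

Let $Z$ be the outcome of measuring $\hat\rho$ on $\rho^{\otimes n}\otimes|v\rangle\langle v|$. In this state each swap in $J_{n+1}$ has expectation $x$, and a product of two different ones has expectation $x^2$. Thus

$$K_fv=\mathbb E[f(Z)]\,v,\qquad\mathbb EZ=x,\qquad\operatorname{Var}Z=\frac{1-x^2}n .\tag{7}$$

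*Proof of Theorem 2.* Compute the tableau, apply the phase $e^{-it\hat\rho}$, uncompute the tableau and discard the copies. Purifying the copies shows that the resulting channel has $K=K_f$, with $f(z)=e^{-itz}$, as one of its Kraus operators.

By (7) and Taylor's theorem, $\|K-e^{-i\rho t}\|\le t^2/2n$. The map $K\cdot K^\dagger$ is therefore within $t^2/n$ of the target in diamond norm. The remaining Kraus operators form a map of diamond norm $\|I-K^\dagger K\|\le t^2/n$. The two uses of Theorem 1 add at most $4\delta$. It suffices to take $n=\lceil4t^2/\epsilon\rceil$ and $\delta=\epsilon/8$. ∎

*Proof of Theorem 3.* Let the last register be the feature register of a probe. Measure $\hat\rho$, and measure the first qubit of the probe in the basis $|\pm\rangle$. If the outcomes are $z$ and $\pm$, output $\pm f(z)$, where

$$f(z)=1/\max(z+\alpha,\ s/2).$$

Let $Z_r$ be the variable in (7) for $x=\sigma_r^2$. The output has mean

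$$\operatorname{Re}\,\langle\tilde{\mathbf x},\mathbf y|K_f\otimes I|\psi_{\mathbf X}\rangle=\sum_r\sigma_r\,\mathbb E[f(Z_r)]\,(\tilde{\mathbf x}^T\mathbf v_r)(\mathbf u_r^T\mathbf y).\tag{8}$$

Fix $r$, and put $a=\sigma_r^2+\alpha\ge s$ and $w=z+\alpha$. We claim that

$$\Big|f(z)-\frac1a+\frac{w-a}{a^2}\Big|\le\frac{2(w-a)^2}{a^2s}.\tag{9}$$

For $w\ge s/2$, the expression inside the modulus equals $(w-a)^2/(a^2w)$. For $w<s/2$, it equals its value at $w=s/2$ minus $(s/2-w)/a^2$. Both of these terms lie between zero and the right side of (9), since $a-w\ge a-s/2\ge s/2$. This proves the claim.

From (7), (9) and $\sigma_r\le\sqrt a$ we get

$$\sigma_r\,\big|\mathbb Ef(Z_r)-1/a\big|\le2s^{-5/2}/n .$$

By Cauchy–Schwarz, $\sum_r|\tilde{\mathbf x}^T\mathbf v_r|\,|\mathbf u_r^T\mathbf y|\le1$. So (8) is within $\epsilon/8$ of $\tilde y$ for $n=\lceil16s^{-5/2}/\epsilon\rceil$.

The output is bounded by $2/s$. Using Theorem 1 with $\delta=s\epsilon/16$ therefore changes the mean by at most $\epsilon/4$. We tabulate $f$, rounded down to accuracy $\epsilon/8$, so the total bias is at most $\epsilon/2$. Finally we run $\lceil48/(s\epsilon)^2\rceil$ independent experiments side by side and average their outputs. Chebyshev's inequality completes the proof. ∎

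## IV. Runtime analysis

It remains to implement Steps A–C on qubits, which will prove Theorem 1. In this section *polynomial* means polynomial in $n/\delta$. A circuit is *shallow* if it has polynomial size and depth $O(\log^2(n/\delta))$. An error is *small* if it can be made less than any prescribed inverse polynomial. There are polynomially many sources of error, so it suffices that each is small.

*Arithmetic.* Determinants, inverses, characteristic polynomials and iterated products of rational matrices of total bit length $\ell$ have exact Boolean circuits of size $\mathrm{poly}(\ell)$ and depth $O(\log^2\ell)$ [1]. Matrix–vector products, sorting and look-ups in a table of size $\ell$ need depth $O(\log\ell)$. These circuits can be given bounded fan-out and run reversibly within the same bounds. A bijection that is computed in this way in both directions can be applied in place [21].

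*Labels.* Following the sorting method of [22], prepare $n$ keys, each in a uniform superposition over a large polynomial range. Up to a small error they are distinct. Tuples of distinct keys correspond bijectively to pairs consisting of a list of ranks and a sorted list. Applying this bijection leaves the ranks in the uniform superposition over $S_n$, unentangled with the sorted list. One call to the group action then gives (2).

To permute $n$ registers, use an $n\times n$ array of empty registers. A binary tree of controlled swaps moves register $i$ to cell $(i,\pi(i))$. A second tree moves the occupied cell of each column to its output position. Including the distribution of the control bits, the depth is $O(\log n+\log\log N)$.

*Real variables.* We store each real coordinate on a grid of inverse polynomial mesh $h$ and polynomial range, and identify register states with step functions in $L^2$. Circuits extend to unitaries on $L^2$ by acting on the index of the grid cell. We may therefore estimate each error on the ideal state and add the estimates.

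A tabulated wave function of one variable has a shallow preparation [23]. It uses logarithmically many rotations, and each angle is looked up in a table of polynomial size. The table may also be indexed by a control of logarithmic length.

A *shear* $(x,x')\mapsto(x,x'+Cx+c)$ is implemented by rounding the shift to the grid, which makes it a permutation of grid points. A shift that is wrong by at most $\eta(1+|x|)$ changes a state $F$ by at most $\eta\,\|(1+|x|)\nabla_{x'}F\|$. We apply shears with polynomially bounded coefficients, and only to Gaussians, or Gaussians times linear functions, whose means, covariances and inverse covariances are polynomially bounded. The errors from rounding and from the finite range are then small.

**Lemma 1.** *Let $m$ be polynomial. The following operations are shallow, with small error, when controlled on registers that hold their parameters to logarithmically many bits.*

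*(a) Preparing the square root of the normal density on $\mathbb R^m$ with mean $c$ and covariance $\Sigma$, provided that $|c|$, $\|\Sigma\|$ and $\|\Sigma^{-1}\|$ are polynomially bounded.*

*(b) Applying a unitary $m\times m$ matrix $u$.*

*Proof.* (a) We parallelise the method of [17]. Split the coordinates into halves $x_1,x_2$. Prepare them independently and recursively, with mean zero and covariances $\Sigma_{11}$ and $\Sigma_{22}-\Sigma_{21}\Sigma_{11}^{-1}\Sigma_{12}$. Then add $\Sigma_{21}\Sigma_{11}^{-1}x_1$ to $x_2$. At the very end, add $c$.

Every covariance in this recursion is the conditional covariance of a block given all preceding coordinates. Its eigenvalues lie between the extreme eigenvalues of $\Sigma$, and it can be computed directly from $\Sigma$ with one inversion. We compute all these matrices first, in parallel. What remains is one layer of one-variable Gaussians and $O(\log m)$ layers of shears, each of logarithmic depth.

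(b) This is a programmable version of the synthesis in [18]. Add a qubit in the state $(|0\rangle-i|1\rangle)/\sqrt2$. The real orthogonal matrix

$$O=\begin{pmatrix}\operatorname{Re}u&-\operatorname{Im}u\\ \operatorname{Im}u&\operatorname{Re}u\end{pmatrix}$$

leaves this qubit unchanged and applies $u$ to the rest. So it suffices to apply $O$ to a vector $v\in\mathbb C^{2m}$.

Let $\varphi$ denote the standard normal density in any dimension. Convert $v$ to unary, and encode each of the $2m$ qubits by $|0\rangle\mapsto\sqrt{\varphi(x)}$ and $|1\rangle\mapsto x\sqrt{\varphi(x)}$. To do so, prepare the appropriate function on the half-line, controlled on the qubit, and then turn that qubit into the sign of $x$ with a Hadamard gate.

With a second set of Gaussian variables, the state is now $(v\cdot x)\sqrt{\varphi(x)\varphi(x')}$. Add $Ox$ to $x'$, subtract $O^Tx'$ from $x$, and add $Ox$ to $x'$ again. These three shears map $(x,x')$ to $(-O^Tx',Ox)$. The state becomes $(Ov\cdot x')\sqrt{\varphi(x)\varphi(x')}$. Decode $x'$ and unprepare $x$. ∎

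**Lemma 2.** *The pointer state $\gamma$, tensored with a fixed auxiliary state, has a shallow preparation with small error.*

*Proof.* Let $z$ be a complex $D\times D$ matrix with standard normal density $\varphi$ on $\mathbb R^{2D^2}$. For $\xi=(Q,S)$, with $Q$ Hermitian and $S$ positive definite, put $G(\xi)=U(Q)S$. By polar decomposition, $G$ is a diffeomorphism onto a set of full measure. The unitary factor of $z$ is Haar distributed and independent of the positive factor. So $\xi=G^{-1}(z)$ has a density of product form,

$$\beta(\xi)=\varphi(G(\xi))\,|\det G'(\xi)|=|\gamma(Q)|^2\,\beta_0(S).$$

It suffices to prepare $\sqrt\beta$ and then apply the phase of $\det(Q+i)^{-D}$.

Call $z$ *good* if $\|z\|$, $\|z^{-1}\|$ and $\|Q\|$ are at most $B$. This fails with probability at most $\mathrm{poly}(D)/B$. For $\|z\|$ this is Markov's inequality. For $\|z^{-1}\|$, note that each row norm of $z^{-1}$ is the reciprocal modulus of a complex Gaussian. For $\|Q\|$, note that a randomly chosen eigenvalue of $Q$ has the standard Cauchy law. We fix a large polynomial $B$.

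Within an inverse polynomial distance of the good points and their preimages, the maps $G$ and $G^{-1}$ and their first two derivatives are polynomially bounded. There $G$, $G'$ and $G^{-1}$ have shallow approximations with small error. The only operation that is not rational is $(z^\dagger z)^{1/2}$, and for it we use the binomial series truncated at polynomial degree.

Let $\varphi_w$ be the centred normal density with covariance $w^2I$. Two uses of Lemma 1(a) prepare the square root of

$$\varphi(z)\,\varphi_w\big(\xi-G^{-1}(z)\big).\tag{10}$$

Let $\mathcal N_\xi$ be the normal density with mean $G(\xi)$ and covariance $w^2G'(\xi)G'(\xi)^T$. The Jacobians cancel in the product

$$\beta(\xi)\,\mathcal N_\xi(z)=\varphi(G(\xi))\,\varphi_w\big(G'(\xi)^{-1}(G(\xi)-z)\big).\tag{11}$$

Under (10), except with small probability, $z$ is good and $|\xi-G^{-1}(z)|\le wB$. On this event, Taylor's theorem gives

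$$|G(\xi)-z|\le w\,\mathrm{poly}(B,D),$$

$$\big|G'(\xi)^{-1}(G(\xi)-z)-(\xi-G^{-1}(z))\big|\le w^2\,\mathrm{poly}(B,D).$$

The logarithms of (10) and (11) therefore differ there by at most $w\,\mathrm{poly}(B,D)$. Both are probability densities. So for a sufficiently small inverse polynomial $w$, their square roots are at small distance in $L^2$.

Now run the preparation of $\sqrt{\mathcal N_\xi}$ backwards, controlled on $\xi$. This clears $z$ and leaves $\sqrt\beta$.

We choose the mesh $h$ after $w$. Near good points, the controlled Gaussian states depend on their controls with polynomial Lipschitz constants, so rounding the controls causes a small error. The other values of the controls carry small weight, and on them the circuit may act in any way. ∎

*Imprinting.* The matrices $W_i\cdots W_n$ and the phase in (4) are obtained from the $Q_{k,b}$ by inversions, iterated products and determinants. We compute them, apply Lemma 1(b) to all labels at once, apply the phase, and uncompute.

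Since $\|(Q+i)^{-1}\|\le1$, both $\mathcal W$ and $\log\gamma$ have polynomially bounded derivatives everywhere. Rounding the pointers is therefore harmless. It also follows that the ideal state $\Psi$ after Step B has polynomially bounded $\|\nabla\Psi\|$, for every unit input vector.

*Fourier transform.* As coordinates on $\mathrm{Herm}$ we use the Pauli matrices divided by $\sqrt D$. Let $m$ be the total number of pointer coordinates. Step B does not change the distribution of the positions. Hence the state of the circuit is at small distance both from $\Psi$ and from a step function $F$ whose grid points have all coordinates bounded by a polynomial $\Lambda$.

Pad each register to $Y$ grid points, where $Y$ is a power of two of polynomial size, and apply the cyclic Fourier transform. We read the output as a step function of mesh $h'=2\pi/(Yh)$ on the box $[-\pi/h,\pi/h)^m$.

To compare it with $\hat F$, write $\hat F=\theta\,\Gamma$. Here $\Gamma$ is the trigonometric sum formed from the amplitudes of $F$, and $\theta(p)=\prod_a\operatorname{sinc}(hp_a/2)$. On the box, $\Gamma$ has the same norm as $F$, and $0\le\theta\le1$.

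The circuit outputs the samples of $\Gamma$ on the momentum grid. Shifting that grid within a cell multiplies each amplitude of $F$ by a phase of angle at most $m\Lambda h'$. By Parseval's identity, the output is thus within $m\Lambda h'$ of $1_{\rm box}\Gamma$. Since $(1-\theta)^2\le1-\theta^2$ on the box, we also have

$$\|\hat F-1_{\rm box}\Gamma\|\le\sqrt2\,\|(1-1_{\rm box})\hat F\|\le\sqrt2\,\Big(\|F-\Psi\|+\frac h\pi\|\nabla\Psi\|\Big).$$

Both errors are small if we choose first $h$ and then $h'$ small enough.

*Read-out.* A momentum on the grid is a positive multiple of a Hermitian matrix with Gaussian integer entries. Its characteristic polynomial has only real roots. By Descartes' rule, the number of positive eigenvalues equals the number of sign changes among the nonzero coefficients. So (6) has a shallow circuit.

Rounding a momentum to the grid moves its eigenvalues by at most $\eta=Dh'$. It can change the count only on the set $\mathcal E$ of matrices with an eigenvalue in $[-\eta,\eta]$. This set meets every line in the coordinate direction $I/\sqrt D$ in length at most $2\eta D^{3/2}$. If a function of one variable has unit norm and is supported in $[-\Lambda,\Lambda]$, the squared modulus of its Fourier transform is at most $\Lambda/\pi$. We apply this bound along each such line to $\Psi$ truncated at $\Lambda$. It shows that each momentum lies in $\mathcal E$ with probability at most $2\eta D^{3/2}\Lambda/\pi$, plus a small truncation error. This is small for small $h'$.

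*Total cost.* All these estimates are uniform over unit input vectors. We have thus constructed a unitary circuit that, with its ancillas in $|0\rangle$, is within $\delta/3$ in operator norm of $\mathcal A$ tensored with a fixed auxiliary state. On the range of $\mathcal A$, the read-out is within $\delta/3$ of the ideal one. Running the circuit, the read-out and the reversed circuit gives the map of Theorem 1 to error $\delta$. Apart from the two calls to the group action, this is a constant number of shallow stages, which proves Theorem 1. ∎

The depth in Theorem 2 is at most quadratically above the optimum in $t$ and $\epsilon$. For $N=2$, the output qubit of a circuit of depth $d$ depends on at most $2^d$ copies. The copy lower bound of [6], which holds already for qubits and all sufficiently small $\epsilon$, then forces $d=\Omega(\log(t/\epsilon))$.

There is no conflict with the lower bounds of [7, 8]. Their hard matrices have exponentially large trace norm, so encoding them as density matrices would make $t$ or $1/s$ exponential.

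## V. Conclusion

We have shown that the permutation symmetry of quantum registers can be measured by circuits of polynomial size and polylogarithmic depth. As a result, density matrix exponentiation can be fast-forwarded exponentially in parallel while keeping the optimal number of copies. Given the input states, the prediction task of SSP, with or without a ridge term, takes parallel time polylogarithmic in $1/s$ and $1/\epsilon$. The same circuit serves any procedure whose quantum part is weak Schur sampling, such as the spectrum estimator of Keyl and Werner [24].

The gain is in depth. The number of gates is a large polynomial, and we have optimised neither this number nor the number of copies in Theorem 3. Preparing the data states remains a separate problem, and we claim no advantage over classical algorithms with sampling access to the data [25].

Theorem 1 writes the tableau into a new register without erasing it from the input. Whether the full Schur transform, or the Fourier transform over $S_n$ as a unitary change of basis, has polynomial size and polylogarithmic depth is not settled here.
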